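# TAMPO: OPTIMAL PRIMAL CONVERGENCE AND DUAL REGRET FOR MINIMAX FEDERATED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax federated reinforcement learning (FRL) trains one policy for $K$ environments while dual weights emphasize those with low return. Over $M$ rounds, adaptive minimax policy optimization (AMPO) guarantees an average squared gradient norm of $O(M^{-1/3})$ and dual regret of $O(M^{2/3})$, and its analysis improves either bound only at the cost of the other. We show that this trade-off can be removed. We propose *tracked* AMPO (TAMPO), which changes only the server update. For $M$ above a threshold polylogarithmic in $K/\delta$, it attains the primal rate $O(M^{-1/2})$ together with regret $O(\sqrt{M\log(K/\delta)})$, with probability $1-\delta$. The primal bound contains no logarithm and does not depend on $K$. We prove that both rates are optimal in the stochastic oracle model. A second dual rule keeps the primal rate and has regret $\tilde O(\sqrt M)$ on every interval of rounds.

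## 1 INTRODUCTION

In FRL, agents with different transition dynamics cooperate to learn a shared policy. When every agent must be served well, the relevant objective is the smallest local return. AMPO (Anonymous, 2027) approaches this objective through a weighted return, which the policy ascends and the weights descend. Its main theorem bounds the average squared policy gradient of the weighted return and the regret of the weights.

These two quantities appear to compete. Low regret requires weights that move quickly, but moving the weights can undo the progress of the policy. With step sizes $\eta_\pi$ and $\eta_\lambda$, the AMPO bounds contain $\eta_\pi+K\eta_\lambda/\eta_\pi$ on the primal side and $1/\eta_\lambda$ on the dual side. Tuning them for regret $O(\sqrt M)$ leaves a primal rate of only $O(M^{-1/4})$.

We separate two reasons for the weights to move. The first is that a policy step changes the returns. The server can estimate this change from gradients it already receives, and responding to it amounts to ascending a soft minimum. The second is that past regret must be corrected. Only this second motion can undo progress, and we bound its total cost by a constant.

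This paper makes three contributions:

- We obtain the primal rate $O(M^{-1/2})$ and regret $O(\sqrt{M\log(K/\delta)})$ in the same run. Both hold with high probability, although the gradient noise has only bounded variance (Theorem 1).
- We extend the regret guarantee to all intervals at a logarithmic cost, so that the comparator may follow a shifting worst environment (Theorem 2).
- We prove matching lower bounds. They also show that additional agents cannot improve the worst-case primal rate of a no-regret method (Theorem 3).

| | Primal rate | Dual regret | Regret measured on |
|---|---|---|---|
| AMPO, Theorem 1 | $M^{-1/3}$ | $M^{2/3}$ | the whole run |
| TAMPO, Rule A | $M^{-1/2}$ | $\sqrt{M\log(K/\delta)}$ | the whole run |
| TAMPO, Rule B | $M^{-1/2}$ | $\sqrt M\log(KM/\delta)$ | every interval |
| Lower bounds | $M^{-1/2}$ | $\sqrt{M\log(K/\delta)}$ | the whole run |

## 2 RELATED WORK

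AMPO is the closest work, and we use its protocol and its two criteria. The wider literature on stochastic nonconvex–concave problems usually measures stationarity at a single output. For Moreau-envelope stationarity, descent–ascent uses $O(\epsilon^{-8})$ samples (Lin et al., 2020) and proximal methods use $O(\epsilon^{-6})$ (Zhang et al., 2022). The latter is optimal for zero-respecting methods on the general class (Wu et al., 2026). For game stationarity, Zhang et al. (2026) obtain $O(\epsilon^{-5})$, which corresponds to a squared gradient of $O(M^{-2/5})$ and a dual gap of $O(M^{-1/5})$.

For the worst of finitely many losses, Bai et al. (2026) bound the squared Moreau gradient by $O(\sqrt{\log K}\,M^{-1/4})$. Shen et al. (2024) obtain a faster rate under strict complementarity and bounded iterates. Chayti & Fakhouri (2026) combine momentum with value tracking to reach a generalized Frank–Wolfe gap of $O(M^{-1/4})$ on compact domains. These single-point criteria differ from regret, and we claim no improvement for them. To our knowledge, no earlier result gives both optimal rates for the criteria of AMPO.

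Several of our ingredients are established. Tracking function values by linearization comes from compositional optimization (Ruszczyński, 2021; Chen et al., 2021). Weights that combine current and accumulated values appear in the exponential multiplier method (Tseng & Bertsekas, 1993) and in PID Lagrangian methods (Stooke et al., 2020). We also use an energy argument for momentum (Mai & Johansson, 2020) and gradient clipping (Cutkosky & Mehta, 2021). Interval regret follows Hazan & Seshadhri (2009), and Rule B truncates regrets as in regret matching$^+$ (Tammelin, 2014). Our primal lower bound adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023). Their instances for randomized methods are unbounded, so bounded returns require a different embedding.

## 3 TAMPO: TRACKED ADAPTIVE MINIMAX POLICY OPTIMIZATION

### 3.1 Problem Setup

Let $J_k(\theta)$ be the expected return of the policy with parameter $\theta\in\mathbb R^d$ in environment $k\in[K]$, where $K\ge2$. For $\lambda$ in the simplex $\Delta_K$, write $F(\theta,\lambda)=\sum_k\lambda_kJ_k(\theta)$.

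In round $m=0,\dots,M-1$, the server chooses $(\theta^{(m)},\lambda^{(m)})$ from the history $\mathcal H_m$ and broadcasts $\theta^{(m)}$. Agent $k$ answers with a gradient estimate $g_k^{(m)}$ and a return estimate $J_k^{(m)}$. For an interval $I$ of rounds, define

$$
\mathrm{Grad}_M=\frac1M\sum_{m=0}^{M-1}\|\nabla_\theta F(\theta^{(m)},\lambda^{(m)})\|^2,\qquad
\mathrm{Reg}(I)=\max_{k\in[K]}\sum_{m\in I}\big[F(\theta^{(m)},\lambda^{(m)})-J_k(\theta^{(m)})\big].
$$

We write $\mathrm{Reg}_M$ when $I$ is the whole run. Since $F$ is linear in $\lambda$, this is also the regret against the best fixed weight vector.

The constants $L,\sigma,J_{\max}$ are specified in Section 4.1, and we set

$$V=2+\frac{\sigma^2}{LJ_{\max}}.$$

Replacing $J_k(\theta)$ by $J_k(\theta\sqrt{J_{\max}/L})/J_{\max}$ gives $L=J_{\max}=1$ and gradient variance at most $V-2$. The algorithm and the proofs use these units. The theorems use the original units.

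### 3.2 The Algorithm

Given a confidence parameter $\ell$, fixed by the dual rule below, set

$$
\tau=(V/M)^{1/4},\qquad \alpha=(VM)^{-1/2},\qquad \mu=\tau/\sqrt\ell,\qquad \varepsilon=\mu\ell,\qquad c=V/\tau,\qquad n=\lceil1/\alpha\rceil .
$$

Let $\Pi_a$ denote projection onto the centered Euclidean ball of radius $a$, for vectors or scalars.

**Local computation (agents).** The agents act exactly as in AMPO.

**Initialization.** For $m\le n$, the server keeps $\theta^{(m)}=\theta^{(0)}$ and uniform $\lambda^{(m)}$. It lets $u^{(n)}\in\mathbb R^K$ be the mean of the first $n$ return vectors, and sets $v^{(n)}=0$ and $w^{(n)}=0$.

**Global update (server).** In each round $m\ge n$, the server forms aggregation weights $q^{(m)}\in\Delta_K$ and an aggregated gradient:

$$
q_k^{(m)}\propto\exp\!\Big(\frac{w_k^{(m)}-u_k^{(m)}}{\mu}\Big),\qquad h^{(m)}=\sum_kq_k^{(m)}\,\Pi_c\big(g_k^{(m)}\big).
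$$

It then updates

$$
\begin{aligned}
\theta^{(m+1)}&=\theta^{(m)}+\alpha v^{(m)}, &\qquad v^{(m+1)}&=\Pi_2\big((1-\alpha)v^{(m)}+\alpha h^{(m)}\big),\\
\lambda^{(m+1)}&=(1-\alpha)\lambda^{(m)}+\alpha q^{(m)}, & u_k^{(m+1)}&=u_k^{(m)}+\Pi_\mu\big(\alpha\langle g_k^{(m)},v^{(m)}\rangle\big).
\end{aligned}
$$

The vector $u$ tracks the current returns. The dual iterate $\lambda$ averages the aggregation weights at the rate at which the momentum $v$ averages gradients, so $v$ estimates $\nabla_\theta F(\theta,\lambda)$.

### 3.3 Dual Rules

The shift $w$ corrects past regret. It is driven by the observed regrets $r_k^{(m)}=\langle q^{(m)},J^{(m)}\rangle-J_k^{(m)}$.

**Rule A (whole run).** Take $\ell=\log(20K/\delta)$. There are at most three phases, with gains

$$\beta_1=\tau/\sqrt M,\qquad \beta_2=\sqrt\tau\,\beta_1,\qquad \beta_3=0 .$$

Start in phase 1. In phase $j$, compute $\tilde w^{(m+1)}=w^{(m)}+\beta_jr^{(m)}$. If $\max_k\tilde w_k^{(m+1)}\le-1$, set $w^{(m+1)}=0$ and enter the next phase. Otherwise set $w^{(m+1)}=\tilde w^{(m+1)}$.

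The reason for this schedule is that the shift can undo much policy progress only by accumulating very negative regret. That surplus then pays for a smaller gain.

**Rule B (all intervals).** Take $\ell=\log(20KM/\delta)$ and $\beta=c_1/(M\varepsilon)$, where $c_1\in(0,1]$ is a small absolute constant. Starting from $y^{(n)}=0$, set

$$
y_k^{(m+1)}=\max\{0,\;y_k^{(m)}+\beta r_k^{(m)}\},\qquad w_k^{(m+1)}=\tilde w_k^{(m+1)}=\psi\big(y_k^{(m+1)}\big).
$$

Here $\psi(y)$ equals $0$ for $y\le0$, $y^2/(2\mu)$ for $0\le y\le\mu$, and $y-\mu/2$ for $y\ge\mu$.

## 4 THEORETICAL ANALYSIS OF TAMPO

Section 4.1 gives the upper bounds and Section 4.2 the lower bounds. The appendices contain the proofs.

### 4.1 Convergence and Regret Analysis

Write $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal H_m]$.

**Assumption 1 (Smoothness).** *Every $\nabla J_k$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2 (Gradient Estimates).** *$\mathbb E_mg_k^{(m)}=\nabla J_k(\theta^{(m)})$ and $\mathbb E_m\|g_k^{(m)}-\nabla J_k(\theta^{(m)})\|^2\le\sigma^2$.*

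**Assumption 3 (Return Estimates).** *$\mathbb E_mJ_k^{(m)}=J_k(\theta^{(m)})$. Moreover, $|J_k^{(m)}|\le J_{\max}$ almost surely and $|J_k(\theta)|\le J_{\max}$ for all $\theta$.*

These are the assumptions of AMPO, with the variance bound stated per agent. This form is equivalent to bounding the variance of every convex combination, and Section 4.2 of that paper also uses it. We assume no independence between agents, concavity, or mean-squared smoothness.

**Theorem 1 (Optimal Primal Convergence and Dual Regret).** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1–3 hold, $\delta\in(0,1)$, and $M\ge CV^5\ell^4$, where $\ell=\log(20K/\delta)$. With probability at least $1-\delta$, TAMPO with Rule A satisfies both bounds below.*

*(i) Primal convergence:*
$$\mathrm{Grad}_M\le C\,LJ_{\max}\sqrt{V/M}.$$

*(ii) Dual no-regret:*
$$\mathrm{Reg}_M\le C\,J_{\max}\sqrt{M\big(V+\log(K/\delta)\big)}.$$

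*The bound in (i) also holds for $\mathbb E[\mathrm{Grad}_M]$.*

Result (i) reduces the number of rounds needed for $\mathrm{Grad}_M\le\epsilon$ from $O(\epsilon^{-3})$ to $O(\epsilon^{-2})$. Result (ii) removes the $M^{2/3}$ term from the AMPO regret bound. Both count every round, including initialization.

Corollary 1 of the AMPO paper gives the refined rate $(\kappa M)^{-1/3}$ when the weights stay spread over $\kappa$ effective agents. Its step-size restriction forces $\kappa=O(\sqrt M)$. Result (i) is therefore at least as fast throughout that range, without any condition on the weights.

**Theorem 2 (Regret on Every Interval).** *There are absolute constants $c_1,C$ with the following property. Suppose Assumptions 1–3 hold, $\delta\in(0,1)$, and $M\ge CV^5\ell^4$, where $\ell=\log(20KM/\delta)$. With probability at least $1-\delta$, TAMPO with Rule B satisfies*

$$
\mathrm{Grad}_M\le C\,LJ_{\max}\sqrt{V/M}\qquad\text{and}\qquad\max_I\mathrm{Reg}(I)\le C\,J_{\max}\,\ell\sqrt{VM}.
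$$

Under Rule B, negative regret in one period cannot conceal poor tracking in another. In particular, the regret is $\tilde O(\sqrt M)$ against any sequence of environments with a bounded number of switches.

### 4.2 Optimality and the Limits of Scalability

An *instance* consists of functions and estimators satisfying Assumptions 1–3.

**Theorem 3 (Lower Bounds).** *There is an absolute constant $C$ such that the following holds for all $K\ge2$, all $L,\sigma,J_{\max}>0$, and every possibly randomized server algorithm.*

*(i) If $M\ge C\big(\frac{\sigma^2}{LJ_{\max}}+\frac{LJ_{\max}}{\sigma^2}\big)$, there is an instance of sufficiently large dimension, with conditionally independent agents, on which with probability at least $1/2$,*
$$\mathrm{Reg}_M\ge J_{\max}M/4\qquad\text{or}\qquad\mathrm{Grad}_M\ge C^{-1}\sigma\sqrt{LJ_{\max}/M}.$$

*(ii) If $\delta\le1/8$ and $M\ge\log(K/\delta)$, there is an instance on which, with probability greater than $\delta$,*
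$$\mathrm{Reg}_M\ge\tfrac16J_{\max}\sqrt{M\log(K/\delta)}.$$

For fixed $L,\sigma,J_{\max}$, Theorem 1 is thus optimal in $M$, $K$ and $\delta$ within its stated range. When $\sigma^2\ge LJ_{\max}$, its primal bound is optimal in all parameters. The bound in Theorem 3(i) does not decrease with $K$, so a speedup in the number of agents requires further assumptions.

These lower bounds concern the oracle model of Assumptions 1–3. They do not exclude faster methods that use additional MDP structure.

## 5 CONCLUSION

Optimal primal convergence and optimal dual regret are compatible in minimax FRL, with no additional messages from the agents. The guarantees are for the modified server update, which needs the horizon and the problem constants, and we have not evaluated it experimentally. As with AMPO, they concern stationarity and regret, and do not imply global optimality of a single policy. The sharp logarithmic factor for interval regret remains open.

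## A AUXILIARY RESULTS

### A.1 Notation and Concentration

We take $L=J_{\max}=1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. In Appendices A–C, sums and intervals range over $m=n,\dots,M-1$ unless stated otherwise.

The condition $M\ge CV^5\ell^4$ says that $\tau V\ell\le C^{-1/4}$. For large $C$, we may therefore assume that $\varepsilon$ is below any required absolute constant, and that

$$n<M,\qquad 3\alpha\le\mu\le1,\qquad 4\beta_1\le\mu,\qquad 2\ell\le1/\tau,\qquad c\ge2.$$

All gains in both rules are at most $\beta_1$. The parameters satisfy

$$M\tau^2=1/\alpha,\qquad \alpha V/\mu=M\beta_1^2/\mu=\varepsilon. \tag{1}$$

For $g=\nabla J_k(\theta)$, smoothness gives $2\ge J_k(\theta+g)-J_k(\theta-g)\ge\|g\|^2$. Hence $\|\nabla J_k\|^2\le2$ and $\mathbb E_m\|g_k^{(m)}\|^2\le V$. We also use the clipping bound $\|g-\Pi_ag\|\le\|g\|^2/(4a)$.

Let $\bar J^{(m)}=(J_k(\theta^{(m)}))_k$ be the true return vector. Define

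$$
\begin{aligned}
\Delta^{(m)}&=\bar J^{(m+1)}-\bar J^{(m)}, & e^{(m)}&=u^{(m)}-\bar J^{(m)}, & \zeta^{(m)}&=e^{(m+1)}-e^{(m)},\\
Y^{(m)}&=\tilde w^{(m+1)}-w^{(m)}, & \bar r^{(m)}&=\mathbb E_mr^{(m)}, & \bar e&=\max_{n\le m\le M}\|e^{(m)}\|_\infty,
\end{aligned}
$$

and

$$D=\alpha\sum_m\|v^{(m)}\|^2,\qquad W=\sum_m\langle q^{(m)},\Delta^{(m)}\rangle .$$

The variables $\theta^{(m+1)},\lambda^{(m+1)},\Delta^{(m)}$ are $\mathcal H_m$-measurable. Also $\|Y^{(m)}\|_\infty\le2\beta_1$ and $D\le4\alpha M<\infty$.

The following is a standard form of the argument of Freedman (1975).

**Lemma 1.** *Let $X_m$ be $\mathcal H_{m+1}$-measurable with $|X_m|\le B$. With probability at least $1-e^{-x}$, for all $t$,*
$$\sum_{m<t}X_m\le\sum_{m<t}\big(\mathbb E_mX_m+\mathbb E_mX_m^2/B\big)+Bx .$$

*Proof.* Since $e^s\le1+s+s^2$ for $s\le1$, we have $\mathbb E_me^{X_m/B}\le\exp(\mathbb E_mX_m/B+\mathbb E_mX_m^2/B^2)$. Apply Ville's maximal inequality to the resulting nonnegative supermartingale. ■

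Applying the lemma to both signs and subtracting two prefixes gives, simultaneously for all intervals $I$,

$$\Big|\sum_{m\in I}X_m\Big|\le2\sum_m\big(|\mathbb E_mX_m|+\mathbb E_mX_m^2/B\big)+2Bx. \tag{2}$$

Fix $x\in[\ell,1/\tau]$ and put $\rho=\mu x+\varepsilon D$. Then $\varepsilon\le\rho\le1+\varepsilon D$. Lemmas 2 and 3 use Lemma 1 at most $6K+13\le20K$ times. Let $\mathcal E_x$ be the event on which all these applications succeed, so that $\mathbb P(\mathcal E_x)\ge1-20Ke^{-x}$.

### A.2 Two Potentials

Let $\Phi(a)=\mu\log\sum_ke^{a_k/\mu}$, so that $\max_ka_k\le\Phi(a)\le\max_ka_k+\varepsilon$. Since $e^s\le1+s+2s^2$ for $s\le3$,

$$\Phi(a+b)\le\Phi(a)+\langle\nabla\Phi(a),b\rangle+\frac2\mu\sum_k\nabla_k\Phi(a)\,b_k^2\qquad\text{if }\|b\|_\infty\le3\mu. \tag{3}$$

We use one potential for policy progress and another for regret:

$$P_m=\Phi(w^{(m)}-u^{(m)}),\qquad U_m=\Phi(w^{(m)}-e^{(m)}).$$

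Define $\tilde P_m,\tilde U_m$ in the same way with $\tilde w^{(m)}$ in place of $w^{(m)}$. Put $p^{(m)}=\nabla\Phi(w^{(m)}-e^{(m)})$. Since $q^{(m)}=\nabla\Phi(w^{(m)}-e^{(m)}-\bar J^{(m)})$, monotonicity of $\nabla\Phi$ gives

$$\langle p^{(m)},\bar r^{(m)}\rangle=\langle q^{(m)}-p^{(m)},\bar J^{(m)}\rangle\le0. \tag{4}$$

The difference $\Phi(a)-\langle\nabla\Phi(a),a\rangle$ is $\mu$ times the entropy of $\nabla\Phi(a)$. Thus $\langle\nabla\Phi(a),a\rangle\ge a_k-\varepsilon$ for every $k$. Taking $a=w^{(m)}-u^{(m)}$ yields

$$\max_k\bar r_k^{(m)}\le\varepsilon+2\|w^{(m)}\|_\infty+2\bar e. \tag{5}$$

**Lemma 2.** *On $\mathcal E_x$, we have $\bar e\lesssim\rho$. Moreover, for every interval $I$ and every $k$,*

$$\sum_{m\in I}(\tilde U_{m+1}-U_m)\le\sum_{m\in I}\langle p^{(m)},\mathbb E_mY^{(m)}\rangle+O(\rho), \tag{6}$$

$$\sum_{m\in I}(\tilde P_{m+1}-P_m)\le\sum_{m\in I}\langle q^{(m)},\mathbb E_mY^{(m)}-\Delta^{(m)}\rangle+O(\rho), \tag{7}$$

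$$\Big|\sum_{m\in I}(r_k^{(m)}-\bar r_k^{(m)})\Big|\lesssim\sqrt{Mx}. \tag{8}$$

*Proof.* Apply Lemma 1 to $\pm(J_k^{(m)}-\bar J_k^{(m)})$ for $m<n$, with $B=n\mu\ge2$. This gives $|e_k^{(n)}|\le1/(n\mu)+\mu x\le2\mu x$.

For $m\ge n$, we have $\zeta_k^{(m)}=\Pi_\mu(\alpha\langle g_k^{(m)},v^{(m)}\rangle)-\Delta_k^{(m)}$. The gradient bound and smoothness give

$$|\Delta_k^{(m)}|\le\sqrt2\,\alpha\|v^{(m)}\|\le\mu,\qquad\big|\Delta_k^{(m)}-\alpha\langle\nabla J_k(\theta^{(m)}),v^{(m)}\rangle\big|\le\tfrac12\alpha^2\|v^{(m)}\|^2. \tag{9}$$

The bias from clipping is at most $\alpha^2V\|v^{(m)}\|^2/(4\mu)$. Together with (1) and (9), this implies

$$|\zeta_k^{(m)}|\le2\mu,\qquad|\mathbb E_m\zeta_k^{(m)}|\le\varepsilon\alpha\|v^{(m)}\|^2,\qquad\mathbb E_m(\zeta_k^{(m)})^2\le4\mu\varepsilon\alpha\|v^{(m)}\|^2. \tag{10}$$

Inequality (2), applied to each $\zeta_k^{(m)}$ with $B=2\mu$, now gives $\bar e\lesssim\rho$.

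Let $a^{(m)}$ be either of the predictable probability vectors $p^{(m)},q^{(m)}$. Each of the following has sum $O(\rho)$ in absolute value over every interval:

- $\langle a^{(m)},\zeta^{(m)}\rangle$, by (2), because it also satisfies the bounds (10).
- $X_m=\mu^{-1}\sum_ka_k^{(m)}(\zeta_k^{(m)})^2$, by Lemma 1 with $B=4\mu$, because $0\le X_m\le B$ and $\sum_m\mathbb E_mX_m\le4\varepsilon D$.
- $\langle a^{(m)},Y^{(m)}-\mathbb E_mY^{(m)}\rangle$, by (2) with $B=\mu$, because its conditional variance is at most $4\beta_1^2$.

By (1) and (9), we also have $\sum_m\|Y^{(m)}\|_\infty^2/\mu\le4\varepsilon$ and $\sum_m\|\Delta^{(m)}\|_\infty^2/\mu\le\varepsilon D$. Summing (3) with $b=Y^{(m)}-\zeta^{(m)}$ proves (6). Summing it with $b=Y^{(m)}-\zeta^{(m)}-\Delta^{(m)}$ proves (7). Both increments have sup norm at most $3\mu$, the second because $\|\zeta^{(m)}+\Delta^{(m)}\|_\infty\le\mu$.

Finally, (8) follows from (2) with $B=\sqrt{M/x}\ge4$. ■

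### A.3 The Policy Update

**Lemma 3.** *On $\mathcal E_x$,*

$$D\le2W+42,\qquad\mathrm{Grad}_M\lesssim(1+D)\tau^2. \tag{11}$$

*For every interval $I\subseteq\{0,\dots,M-1\}$,*

$$\mathrm{Reg}(I)\le\max_k\sum_{m\in I,\,m\ge n}\bar r_k^{(m)}+O\big((1+D)/\alpha\big). \tag{12}$$

*Proof.* **Noise.** Let $\xi_m=h^{(m)}-\nabla_\theta F(\theta^{(m)},q^{(m)})$. The map $\Pi_c$ is nonexpansive and fixes the true gradients. By convexity and the clipping bound,

$$\|\xi_m\|\le2c,\qquad\mathbb E_m\|\xi_m\|^2\le V,\qquad\|\mathbb E_m\xi_m\|\le V/(4c)=\tau/4 .$$

Lemma 1 with $B=4c^2$ gives

$$\sum_m\|\xi_m\|^2\le2VM+4c^2x\le6/\alpha^2. \tag{13}$$

For a predictable sequence with $\|z_m\|\le4$, Lemma 1 with $B=8c$ gives

$$\sum_m\langle z_m,\xi_m\rangle\le\sum_m\Big(\frac\tau4\|z_m\|+\frac\tau8\|z_m\|^2\Big)+8cx\le\frac14\sum_m\|z_m\|^2+\frac9\alpha. \tag{14}$$

The last step uses $2\tau\|z_m\|\le\tau^2+\|z_m\|^2$, (1), and $cx\le1/\alpha$. We apply (14) to two sequences below.

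**Energy.** The momentum update implies

$$\|v^{(m+1)}\|^2\le\|v^{(m)}\|^2+2\alpha\langle v^{(m)},h^{(m)}-v^{(m)}\rangle+\alpha^2\|h^{(m)}-v^{(m)}\|^2 .$$

Since $\|h^{(m)}-v^{(m)}\|^2\le2\|\xi_m\|^2+24$ and $\alpha^2M\le1/2$, the last terms sum to at most $24$. Sum the inequality, using $v^{(n)}=0$, (9), and (14) with $z_m=v^{(m)}$:

$$D\le\alpha\sum_m\langle v^{(m)},h^{(m)}\rangle+12\le W+\frac{\alpha D}2+\frac D4+21 .$$

This proves the first part of (11).

**Gradient tracking.** Put $G_m=\nabla_\theta F(\theta^{(m)},\lambda^{(m)})$ and $\nu_m=v^{(m)}-G_m$. Define the predictable vectors

$$s_m=\alpha^{-1}\big[\nabla_\theta F(\theta^{(m)},\lambda^{(m+1)})-G_{m+1}\big],\qquad z_m=(1-\alpha)\nu_m+\alpha s_m .$$

Smoothness gives $\|s_m\|\le\|v^{(m)}\|$. Hence $\|z_m\|\le4$ and $\|z_m\|^2\le(1-\alpha)\|\nu_m\|^2+\alpha\|v^{(m)}\|^2$. By linearity of $F$ in the weights,

$$(1-\alpha)v^{(m)}+\alpha h^{(m)}-G_{m+1}=z_m+\alpha\xi_m .$$

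Since $\Pi_2$ fixes $G_{m+1}$, it follows that

$$\|\nu_{m+1}\|^2\le(1-\alpha)\|\nu_m\|^2+\alpha\|v^{(m)}\|^2+2\alpha\langle z_m,\xi_m\rangle+\alpha^2\|\xi_m\|^2 .$$

Summing, with $\|\nu_n\|^2\le2$, (13) and (14), yields $\frac\alpha2\sum_m\|\nu_m\|^2\le26+2D$. Therefore

$$\sum_{m=0}^{M}\|G_m\|^2\le2(n+1)+2\sum_m\|\nu_m\|^2+2D/\alpha\lesssim(1+D)/\alpha. \tag{15}$$

Dividing by $M$ proves the second part of (11).

**Averaged weights.** For $n\le s<t\le M$, summation by parts gives

$$\alpha\sum_{m=s}^{t-1}\langle\lambda^{(m)}-q^{(m)},\bar J^{(m)}\rangle=\langle\lambda^{(s)},\bar J^{(s)}\rangle-\langle\lambda^{(t)},\bar J^{(t)}\rangle+\sum_{m=s}^{t-1}\langle\lambda^{(m+1)},\Delta^{(m)}\rangle .$$

Smoothness at $\theta^{(m+1)}$ gives

$$\langle\lambda^{(m+1)},\Delta^{(m)}\rangle\le\alpha\langle G_{m+1},v^{(m)}\rangle+\tfrac12\alpha^2\|v^{(m)}\|^2\le\alpha\|G_{m+1}\|^2+\alpha\|v^{(m)}\|^2 .$$

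By (15), the right side of the identity is at most $O(1+D)$. Initialization contributes at most $2n$ to the regret, which proves (12). ■

## B PROOF OF THEOREM 1

### B.1 Primal Convergence

Work on $\mathcal E_x$. Under Rule A, $\langle q^{(m)},Y^{(m)}\rangle=0$, so (7) gives

$$W\le\sum_m(P_m-\tilde P_{m+1})+O(\rho).$$

The sum telescopes within each phase. A phase starts with $w=0$, so its first potential is at most $1+\bar e+\varepsilon$. We always have $\max_kw_k^{(m)}>-1$, and hence $\max_k\tilde w_k^{(m+1)}\ge-2$. The last potential of a phase is therefore at least $-3-\bar e$.

There are at most three phases, so $W\le O(1+\rho)=O(1+\varepsilon D)$. By (11), $D\lesssim1+\varepsilon D$. Since $\varepsilon$ is small,

$$D\lesssim1,\qquad\mathrm{Grad}_M\lesssim\tau^2=\sqrt{V/M}.$$

Taking $x=\ell$ proves (i) on an event of probability at least $1-\delta$.

For the expectation, take $x=1/\tau$. The failure probability is at most $20Ke^{-1/\tau}\le e^{-1/(2\tau)}\le8\tau^2$. Since $\mathrm{Grad}_M\le2$ always, $\mathbb E[\mathrm{Grad}_M]\lesssim\tau^2$.

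### B.2 Dual No-Regret with High Probability

On $\mathcal E_\ell$ we have $D\lesssim1$, and so $\rho\lesssim\varepsilon$. Let $I_j$ be the rounds of phase $j$, and fix $k$. For an absolute constant $C_1$, three bounds hold.

1. For $j=1,2$, we have $\sum_{I_j}r_k^{(m)}\le C_1\varepsilon/\beta_j$. Indeed, $U\le\bar e+\varepsilon$ at the start of the phase, and (4) and (6) give $\tilde U\le O(\varepsilon)$ at its end. At that time, $\beta_j\sum_{I_j}r_k^{(m)}=\tilde w_k\le\tilde U+\bar e$.
2. If phase $j\le2$ ends in a reset, then $\sum_{I_j}r_k^{(m)}\le-1/\beta_j$, by the reset condition.
3. In phase 3 we have $w=0$, so (5) gives $\sum_{I_3}\bar r_k^{(m)}\le C_1\varepsilon M$.

Consider $R_k=\sum_{I_1\cup I_2}r_k^{(m)}+\sum_{I_3}\bar r_k^{(m)}$. If the last round belongs to phase 1, then

$$R_k\le C_1\varepsilon/\beta_1=C_1\sqrt{M\ell}.$$

If it belongs to phase 2, then

$$R_k\le-\frac1{\beta_1}+\frac{C_1\varepsilon}{\beta_2}=\frac{C_1\sqrt{\tau\ell}-1}{\beta_1}\le0 .$$

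If it belongs to phase 3, then

$$R_k\le-\frac1{\beta_2}+C_1\varepsilon M=\frac{C_1\sqrt{\tau V\ell}-1}{\beta_2}\le0 .$$

The last two conclusions use the smallness of $\tau V\ell$. By (8) on $I_1\cup I_2$, we obtain $\sum_m\bar r_k^{(m)}\le O(\sqrt{M\ell})$ in every case. Inequality (12) then gives $\mathrm{Reg}_M\le O(\sqrt{M\ell}+\sqrt{VM})$. Restoring the original units completes the proof. ■

## C PROOF OF THEOREM 2

Work on $\mathcal E_\ell$, where $\rho=\varepsilon(1+D)$. There are no resets, so $\tilde U=U$ and $\tilde P=P$. Until $c_1$ is chosen, the hidden constants do not depend on it.

The function $\psi$ vanishes on the negative half-line, and $\psi'$ is $1/\mu$-Lipschitz with values in $[0,1]$. Therefore

$$\mathbb E_mY_k^{(m)}\le\beta\,\psi'(y_k^{(m)})\,\bar r_k^{(m)}+2\beta^2/\mu. \tag{16}$$

**The shifts stay small.** Since $\psi'(y)=1$ for $y\ge\mu$ and $|\bar r_k^{(m)}|\le2$, inequalities (4) and (16) imply

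$$\langle p^{(m)},\mathbb E_mY^{(m)}\rangle\le2\beta\sum_{k:\,y_k^{(m)}<\mu}p_k^{(m)}+2\beta^2/\mu .$$

Put $U^*=\bar e+\mu+\varepsilon$. If $U_m>U^*$, each index in this sum satisfies

$$p_k^{(m)}=\exp\big((w_k^{(m)}-e_k^{(m)}-U_m)/\mu\big)\le e^{-\ell}\le1/(KM).$$

We have $U_n\le U^*$ and $|U_{m+1}-U_m|\le3\mu$. Given $t$ with $U_t>U^*$, let $s<t$ be the last index with $U_s\le U^*$. Inequality (6) holds for all intervals at once, so we may apply it to $\{s+1,\dots,t-1\}$:

$$U_t\le U^*+3\mu+2\beta+2M\beta^2/\mu+O(\rho)=O(\rho).$$

Since $w_k^{(t)}\le U_t+\bar e$ and $\psi(y)\ge y-\mu/2$, we conclude that

$$0\le w_k^{(t)}\le y_k^{(t)}\lesssim\rho\qquad\text{for all }k,t. \tag{17}$$

**Primal convergence.** By (5) and (17), $\bar r_k^{(m)}\le O(\rho)$ for all $k,m$. Hence (16) gives

$$\sum_m\langle q^{(m)},\mathbb E_mY^{(m)}\rangle\le O(M\beta\rho+\varepsilon)=O\big(c_1(1+D)+\varepsilon\big).$$

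Also $P_n-P_M\le2+2\bar e+\varepsilon$. Combining (7) with (11) yields

$$D\lesssim1+(c_1+\varepsilon)(1+D).$$

Choose $c_1$ to be a sufficiently small absolute constant. Then $D\lesssim1$, and (11) proves the primal bound.

**Interval regret.** The update satisfies $\beta r_k^{(m)}\le y_k^{(m+1)}-y_k^{(m)}$. By (17), every interval $I$ satisfies

$$\sum_{m\in I}r_k^{(m)}\le O(\varepsilon/\beta)=O(M\varepsilon^2)=O(\ell\sqrt{VM}).$$

Inequalities (8) and (12) complete the proof. ■

## D PROOF OF THEOREM 3

We again take $L=J_{\max}=1$. The notation introduced here is local to this appendix.

### D.1 Primal Lower Bound

**A bounded chain.** Let $x=(x_1,\dots,x_N)$ consist of $N$ blocks in $\mathbb R^b$, with $b$ large. Draw independent phases $\omega_{il}$ uniformly from $[0,2\pi)$, and define

$$\phi_i=b^{-3/4}\sum_{l=1}^b\sin(b^{1/4}x_{il}+\omega_{il}),\qquad s_i=\|\nabla\phi_i\|^2=\frac1b\sum_{l=1}^b\cos^2(b^{1/4}x_{il}+\omega_{il}).$$

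Differentiation gives $\|\nabla\phi_i\|\le1$, $\|\nabla^2\phi_i\|\le b^{-1/4}$, $\|\nabla s_i\|\le b^{-1/4}$ and $\|\nabla^2s_i\|\le2b^{-1/2}$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Set $\chi_0=1$ and

$$\chi_i=1-\big(1-\Gamma(\phi_i)-\Gamma(-\phi_i)\big)\Gamma(4s_i),\qquad T_i=\Gamma(\phi_i)-\Gamma(-\phi_i)+\chi_{i-1}\tanh\phi_i .$$

Let $f_j=\sum_{i\le j}T_i$, $f=f_N$, and $T_{N+1}=0$. Then $\chi_i\in[0,1]$ and $|f|\le2N$. Each $T_i$ involves at most two adjacent blocks and has first and second derivatives bounded by absolute constants. Thus, for an absolute constant $C_0\ge1$, the function $f$ is $C_0$-smooth and $\|\nabla T_i\|\le C_0$.

We claim that, for large $b$,

$$\chi_N(x)<1\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1/8. \tag{18}$$

Take the first $i$ with $\chi_i<1$. Then $\chi_{i-1}=1$, $|\phi_i|<1$ and $s_i>1/8$. Put $a=\tanh\phi_{i+1}$, with $a=0$ if $i=N$. The gradient of $f$ in block $i$ is

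$$\Big[\operatorname{sech}^2\phi_i+\Gamma'(\phi_i)+\Gamma'(-\phi_i)+a\,\Gamma(4s_i)\big(\Gamma'(\phi_i)-\Gamma'(-\phi_i)\big)\Big]\nabla\phi_i+O(1)\,\nabla s_i .$$

Since $|a|\le1$, the bracket is at least $\operatorname{sech}^21>0.4$. The norm is therefore at least $0.4/\sqrt8-O(b^{-1/4})$, which proves (18).

**The instance.** Call block $i$ *quiet* at $x$ if $|\phi_i|\le b^{-1/8}$ and $s_i\ge1/3$. In that case $\chi_i$ and $\Gamma(\pm\phi_i)$ vanish near $x$. For fixed $x$, the variable $\phi_i$ has mean $0$ and variance $b^{-1/2}/2$, while $s_i$ has mean $1/2$ and variance $1/(8b)$. By Chebyshev's inequality, the block is quiet with probability at least $1-b^{-1/4}$.

Let $j=j(x)$ be the largest index of a block that is not quiet, or $0$ if there is none. Near $x$ we have $f=f_j+T_{j+1}$, and $|T_{j+1}(x)|\le b^{-1/8}$.

Choose $N=\lceil\sqrt{C_0M}/\sigma\rceil$ and $p=N/(4M)$. The condition on $M$ ensures $p\le1$ and $N\lesssim\sqrt M/\sigma$. With $x=2\sqrt{N/C_0}\,\theta$, set

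$$J_1(\theta)=\frac{f(x)}{4N},\qquad J_k\equiv1\quad(k\ge2).$$

The function $J_1$ is $1$-smooth and $|J_1|\le1/2$. Agents $k\ge2$ answer exactly. Agent 1 reports a random sign with mean $J_1(\theta)$, together with

$$g_1=\frac1{2\sqrt{NC_0}}\Big(\nabla f_j(x)+\frac Zp\nabla T_{j+1}(x)\Big),$$

where $Z\sim\mathrm{Bernoulli}(p)$ is drawn afresh in each round. This estimate is unbiased, with variance at most $C_0/(4Np)=C_0M/N^2\le\sigma^2$.

**Slow discovery.** Let $t_m$ count the rounds before $m$ in which $Z=1$. Couple the real run to an auxiliary run that uses the same algorithmic randomness, the same variables $Z$, and the same uniform variables for generating signs. In round $m$, the auxiliary oracle computes $j$ among the first $\min(t_m,N)$ blocks only, and gives the sign mean $f_j(x)/(4N)$.

Condition on all the variables $Z$. By induction, the auxiliary query in round $m$ is independent of the phases of blocks $i>t_m$. With probability at least $1-MNb^{-1/4}$, all those blocks are quiet at that query, for every $m$.

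While the runs agree and these blocks are quiet, the gradient responses coincide. The signs then differ with probability at most $b^{-1/8}$ per round. Markov's inequality also gives $\mathbb P(t_M\ge N)\le1/4$.

For large $b$, it follows that block $N$ is quiet at every real query with probability at least $1/2$. By averaging, the same holds for some fixed choice of phases. On this event, (18) gives

$$\|\nabla J_1(\theta^{(m)})\|^2\ge\frac1{256NC_0}\gtrsim\frac\sigma{\sqrt M}\qquad\text{for all }m .$$

Finally, $\mathrm{Reg}_M\ge\frac12\sum_m(1-\lambda_1^{(m)})$. If $\mathrm{Reg}_M<M/4$, then $M^{-1}\sum_m(\lambda_1^{(m)})^2\ge1/4$ by Jensen's inequality. Since $\nabla_\theta F=\lambda_1\nabla J_1$, this proves (i).

### D.2 Dual Lower Bound

We use the standard change-of-measure argument. Put $\eta=\frac13\sqrt{\log(K/\delta)/M}\le\frac13$. In instance $k$, let $J_k\equiv-\eta$ and let all other returns be zero. Gradient estimates vanish, and return estimates are independent signs with the correct means. Denote the law of the run by $\mathbb P_k$.

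The events $A_k=\{\sum_m\lambda_k^{(m)}>M/2\}$ are disjoint. In instance $k$, the complement of $A_k$ is the event $\mathrm{Reg}_M\ge\eta M/2$. If (ii) fails, then $\mathbb P_k(A_k)\ge1-\delta$ for all $k$. Hence some $k\ne1$ has $\mathbb P_1(A_k)\le\delta/(K-1)\le2\delta/K$. The data-processing inequality and $K/\delta\ge16$ give

$$\mathrm{KL}(\mathbb P_k\|\mathbb P_1)\ge\frac78\log\frac K{2\delta}-\log2\ge\frac{13}{32}\log\frac K\delta .$$

The two instances differ in only two signs per round. Bounding the KL divergence of each sign by its $\chi^2$ divergence gives

$$\mathrm{KL}(\mathbb P_k\|\mathbb P_1)\le M\Big(\eta^2+\frac{\eta^2}{1-\eta^2}\Big)\le3M\eta^2=\frac13\log\frac K\delta .$$

This contradiction proves (ii). ■
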